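\documentclass[10pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\al{\alpha}
\def\om{\Omega}
\def\pa{\partial}
\def\na{\nabla}
\def\vp{\varphi}
\def\ha{\hat a}
\def\D{\mathcal D}
\def\SE{\mathcal S_E}
\def\ua{\underline{\alpha}}
\def\oa{\overline{\alpha}}

\begin{document}
\title[Explicit FETI-DP coarse space for DG]{An Explicit FETI-DP Coarse Space for a Discontinuous Galerkin Method in Two-Dimensional High Contrast Media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study FETI-DP methods for a composite linear finite element and discontinuous Galerkin discretization of scalar elliptic problems in two dimensions. The subdomain meshes need not match, and the coefficient may be any positive function that is constant on each triangle. With deluxe scaling, and with primal constraints generated by linear splines of discrete harmonic functions, the condition number is controlled by an explicit one-dimensional Hardy constant. This gives contrast-independent bounds without eigenvalue problems, and a priori estimates of the number of constraints. For interior subdomains with matching meshes, suitably chosen splines satisfy the local estimate of adaptive FETI-DP with the least possible number of constraints, up to three extra constraints per edge and constant factors in the number and the tolerance. We also remove one logarithm from the second bound of Du, Ma, Rahman and Xu for their own method, and show that the remaining one is necessary.
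\end{abstract}
\maketitle

\section{Introduction}

Let $\om\subset\mathbb R^2$ be a bounded polygon and $f\in L^2(\om)$. We seek $u^*\in H^1_0(\om)$ with
\begin{equation}\label{pde}
\int_\om\al\,\na u^*\cdot\na v\,dx=\int_\om fv\,dx\qquad\text{for all } v\in H^1_0(\om).
\end{equation}
The coefficient $\al$ is positive and may change by many orders of magnitude from one triangle to the next, as permeabilities do in porous media. We use continuous linear finite elements (FE) in each subdomain $\om_i$ and a discontinuous Galerkin (DG) coupling between subdomains, whose meshes therefore need not match.

FETI-DP methods \cite{FL,MT,TW} were extended to this discretization by Dryja, Galvis and Sarkis \cite{DGS13,DGS15} for subdomainwise constant coefficients. Du, Ma, Rahman and Xu \cite{DMRX} allowed jumps inside the subdomains and along the interfaces, building on the work of Pechstein and Scheichl \cite{PS08}. Let $\ua_i$ and $\oa_i$ be the minimum and maximum of $\al$ on the triangles of $\om_i$ that touch $\pa\om_i$, and put $\chi=\max_i\oa_i/\ua_i$. Theorem 4.1 of \cite{DMRX} bounds the condition number by $C\chi(H/h)^2$. It gives $C\chi(H/h)(1+\log(H/h))^2$ if
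\begin{equation}\label{lowc}
\al\ge\ua_i\quad\text{in }\om_i\quad\text{for every } i.
\end{equation}
The authors ask how the dependence on $\chi$ might be removed.

Two kinds of answers are known for related methods. The first uses structure in the coefficient. Examples are weighted Poincar\'e inequalities for quasi-monotone and similar coefficients \cite{PS11,PSS}, and constraints or subdomains that follow the materials \cite{BMN,LMWX}. The second selects the coarse space by local eigenvalue problems; see \cite{MS,KC,KRR,PD} for FETI-DP and BDDC, and \cite{GLR,FLS} for Schwarz methods, the latter with DG. These adaptive methods reach a prescribed tolerance for every coefficient. The number of selected modes is related to the number of inclusions in the high contrast limit \cite{GE}, but in general it is known only after the eigenvalues have been computed. The frugal coarse space \cite{HKLW} imitates adaptive constraints without eigenvalue problems. To our knowledge it has no condition number bound for general coefficients.

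In this paper we show that in two dimensions the problem behind the adaptive methods can be reduced to one dimension, whatever the coefficient. Two local solves assign a position and a mass to each node on one side of a subdomain edge. The primal constraints are generated by linear splines in these positions, and deluxe scaling is used. We prove the following.

\begin{itemize}
\item For any coefficient, any knots and any ratio of neighbouring mesh sizes, the condition number is at most $C(1+b)$, where $b$ is an explicit Hardy constant of the masses (Theorem \ref{main}).
\item A greedy choice of knots gives the bound $C(1+\tau)$ for any $\tau>0$, without eigenvalue problems. It places at most $(GR/\tau)^{1/2}$ knots on each side of an edge, where $G$ is an effective conductance and $R$ an effective resistance. For interior subdomains with matching meshes, a two-sided version of the rule is as economical as the best eigenvectors, up to constant factors and three constraints per edge (Theorem \ref{count}).
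\item With $s$ knots per side, the two bounds of \cite{DMRX} become $C(1+\chi(H/h)^2/(s+1)^2)$ and $C(1+\chi(H/h)(1+\log(H/h))/(s+1)^2)$. With knots where $\al$ changes monotonicity along the edges, the bound is $C(H/h)^2$ and $\chi$ disappears (Corollary \ref{apriori}).
\item For the unmodified method of \cite{DMRX}, one logarithm can be removed from the bound under \eqref{lowc} (Theorem \ref{old}).
\end{itemize}

The tools are classical. We use the duality of planar networks \cite{BSST}, the ground state identity, Maz'ya's truncation argument for Hardy inequalities \cite{Ma}, and adaptive partitions in the manner of Birman and Solomyak \cite{BS}. Harmonic coordinates are familiar from upscaling \cite{OZ}, and the optimality of splines in other settings goes back to Melkman and Micchelli \cite{MM}. Deluxe scaling, and the passage from a space of jumps to primal constraints, are taken from the literature above. The step that we believe to be new is the decomposition in Lemma \ref{coord}(c), together with its consequences. It relies on planarity, and we make no claim in three dimensions.

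Section 2 recalls the discretization and Section 3 defines the preconditioner. The estimates are proved in Section 4. Section 5 gives examples with matching lower bounds; no numerical experiments are reported.

We write $X\lesssim Y$ for $X\le CY$, and $X\simeq Y$ if also $Y\lesssim X$. Constants depend only on the shape regularity of the subdomains, the bound on their number of edges, the shape regularity and quasi-uniformity of each subdomain mesh, and the penalty parameter. They do not depend on $\al$, on the mesh sizes or their ratios, or on the number of subdomains. For a bilinear form we abbreviate $a(u,u)$ to $a(u)$.

\section{DG Discretization}

Let $\om_1,\dots,\om_N$ be a geometrically conforming partition of $\om$ into shape regular, simply connected polygons of diameters $H_i$, each with a bounded number of edges. Each $\om_i$ carries a shape regular, quasi-uniform triangulation of size $h_i$, and $H/h=\max_iH_i/h_i$. Let $V_i$ be the space of continuous piecewise linear functions on this triangulation. The only assumption on $\al$ is that it is a positive constant $\al_T$ on each triangle $T$.

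On a common edge $E_{ij}$ of $\om_i$ and $\om_j$, let $\al_i,\al_j$ be the two traces of $\al$, and set
\[
\al_{ij}=\frac{2\al_i\al_j}{\al_i+\al_j},\qquad h_{ij}=\frac{2h_ih_j}{h_i+h_j},\qquad l_{ij}=2 .
\]
Each harmonic mean lies between the smaller of its arguments and twice that value. On an edge contained in $\pa\om$ we take $\al_{ij}=\al_i$, $h_{ij}=h_i$, $l_{ij}=1$ and $u_j=0$. For $u=\{u_i\}\in\prod_iV_i$, define symmetric bilinear forms by
\begin{align*}
a_i(u_i)&=\int_{\om_i}\al|\na u_i|^2dx,\qquad
d_i(u)=a_i(u_i)+\sum_j\frac{\delta}{l_{ij}h_{ij}}\int_{E_{ij}}\al_{ij}(u_j-u_i)^2ds,\\
a_i'(u)&=d_i(u)+\sum_j\frac2{l_{ij}}\int_{E_{ij}}\al_{ij}\frac{\pa u_i}{\pa n_i}(u_j-u_i)\,ds,
\end{align*}
where the sums run over the edges of $\om_i$. The discrete problem is \eqref{pde} with its left side replaced by $\sum_ia_i'(u,v)$. We fix $\delta\ge\delta_0$, with $\delta_0$ from the next lemma.

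\begin{lemma}[{\cite[Lemma 2.1]{DMRX}}]\label{equiv}
There is $\delta_0>0$ such that, for $\delta\ge\delta_0$, we have $a_i'(u)\simeq d_i(u)$ for all $u$ and $i$.
\end{lemma}

It is convenient to replace $a_i$ by the energy of a resistor network. Orient each mesh edge $e$ of $\om_i$, counterclockwise if $e\subset\pa\om_i$, and let $\na_ev$ be the increment of $v$ along $e$. By shape regularity,
\begin{equation}\label{graph}
\ha_i(v):=\sum_ec_e(\na_ev)^2\simeq a_i(v),\qquad c_e:=\sum_{T\subset\om_i,\ e\subset\pa T}\al_T .
\end{equation}
The form $\ha_i$ obeys the discrete maximum principle. Products and compositions of FE functions are always taken node by node.

We shall also use two standard facts \cite[Chapter 4]{TW}. Let $P$ be a shape regular polygon formed by triangles of $\om_i$. Then
\begin{equation}\label{sob}
\Big(\max_Pv-\min_Pv\Big)^2\lesssim\Big(1+\log\frac Hh\Big)|v|^2_{H^1(P)}\qquad\text{for all } v\in V_i .
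\end{equation}
Moreover, for each side of $P$ there is an FE function $v$ on $P$ that equals $1$ at the inner nodes of that side, vanishes at the other nodes of $\pa P$, and satisfies $|v|^2_{H^1(P)}\lesssim1+\log(H/h)$.

\section{FETI-DP Preconditioner with Spline Constraints}

\subsection{Schur Complement Systems}
As in \cite{DGS13,DMRX}, subdomain $\om_i$ holds a function in $V_i$ and, on each $E_{ij}$, a copy of the trace of its neighbour's function. The form $a_i'$ depends on these variables only. Minimizing it over the nodal values that are not on the interface defines the Schur complement $S_i'$. We put $S'=\operatorname{diag}(S_i')$ and $\|w\|_{S'}^2=\langle S'w,w\rangle$.

Consider $w=\{w_i\}$ and an edge $E=E_{ij}$ with $i<j$. Both $w_i$ and $w_j$ contain one function on each of the two meshes of $E$. We say that $w$ is continuous at the corners if, for every $E$, the corresponding functions agree at the endpoints of $E$. The jump
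\[
\mu_E=(\mu_1,\mu_2)=(w_i-w_j)|_E
\]
then vanishes at these endpoints. Here $\mu_1$ lives on the mesh of $\om_i$ and $\mu_2$ on that of $\om_j$. We write $Bw=\{\mu_E\}$. The principal submatrix of $S_i'$ for the variables at the inner nodes of $E$ is denoted by $S'_{i,E}$. It is positive definite by Lemma \ref{equiv}.

\subsection{FETI-DP Problem and Preconditioner}
Suppose that some linear constraints on $\mu_E$ are given for each edge, and let $\Lambda$ be the space of jumps that satisfy them. Let $\widetilde W$ consist of all $w$ that are continuous at the corners and have $Bw\in\Lambda$. The restriction $\widetilde S$ of $S'$ to $\widetilde W$ is positive definite. The FETI-DP operator on $\Lambda$ is $F=B\widetilde S^{-1}B^T$, so that
\begin{equation}\label{Finv}
\langle F^{-1}\mu,\mu\rangle=\min\{\|w\|_{S'}^2:\ w\in\widetilde W,\ Bw=\mu\}.
\end{equation}
The constraints do not change the discrete solution, whose jump is zero.

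A \emph{scaling} is a choice of matrices with $D_{i,E}+D_{j,E}=I$ on each edge. The vector $B_D^T\mu$ vanishes at the corners, and on $E$ it equals $D_{j,E}\mu_E$ in $\om_i$ and $-D_{i,E}\mu_E$ in $\om_j$. The Dirichlet preconditioner is defined by
\begin{equation}\label{Minv}
\langle M^{-1}\mu,\mu\rangle=\|B_D^T\mu\|^2_{S'},\qquad\mu\in\Lambda .
\end{equation}
The method of \cite{DMRX} has no edge constraints and uses $D_{j,E}=\oa_j(\oa_i+\oa_j)^{-1}I$. Deluxe scaling is $D_{j,E}=(S'_{i,E}+S'_{j,E})^{-1}S'_{j,E}$. Every scaling satisfies
\begin{equation}\label{deluxe}
\begin{split}
\|D_{j,E}\mu_E\|^2_{S'_{i,E}}+\|D_{i,E}\mu_E\|^2_{S'_{j,E}}&\ge\SE(\mu_E)\\
&:=\min_{v_i-v_j=\mu_E}\big(\|v_i\|^2_{S'_{i,E}}+\|v_j\|^2_{S'_{j,E}}\big),
\end{split}
\end{equation}
with equality for deluxe scaling.

\subsection{Spline Constraints}
Fix $E=E_{ij}$. For $k\in\{i,j\}$, let $V_k^0$ be the space of functions in $V_k$ that vanish at all nodes of $\pa\om_k$ except the inner nodes of $E$. For $\zeta\in L^2(E)$ define the quadratic forms
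\begin{equation}\label{defD}
\begin{split}
p(\zeta)&=\frac\delta{2h_{ij}}\int_E\al_{ij}\zeta^2ds,\\
\D(\zeta)&=\min_{u\in V_i^0,\ v\in V_j^0}\big(\ha_i(u)+\ha_j(v)+p(\zeta-u+v)\big).
\end{split}
\end{equation}

Now fix a side $k\in\{i,j\}$. Let $x_0,\dots,x_n$ be the nodes of $\om_k$ on $\overline E$ in counterclockwise order, and let $\theta_q$ be their basis functions. Put $e_q=[x_{q-1},x_q]$, $c_q=c_{e_q}$ and $p_q=\frac\delta{2h_{ij}}\int_E\al_{ij}\theta_q\,ds$. We solve two local problems: find $\vp_k\in V_k$ with $\vp_k(x_0)=0$, and $z\in V_k^0$, such that
\begin{align}
\ha_k(\vp_k,v)&=v(x_n)-v(x_0)&&\text{for all } v\in V_k,\label{phi}\\
\ha_k(z,v)&=\sum_{q=1}^{n-1}p_q\big(1-z(x_q)\big)v(x_q)&&\text{for all } v\in V_k^0.\label{z}
\end{align}
The \emph{positions} and \emph{masses} of the nodes, and their totals, are
\[
t_q=\vp_k(x_q),\qquad m_q=p_q\big(1-z(x_q)\big),\qquad R_k=t_n,\qquad G_k=\sum_{q=1}^{n-1}m_q .
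\]
The maximum principle gives $0\le\vp_k\le R_k$ and $0\le z\le1$, so $0\le m_q\le p_q$. We show in Lemma \ref{coord} that $t_0<t_1<\dots<t_n$. In electrical terms, $R_k$ is the resistance of $\om_k$ between the endpoints of $E$. The number $G_k$ is the conductance from $E$ to the rest of $\pa\om_k$, in series with the penalty.

Choose $s_k\ge0$ of the inner nodes as \emph{knots}. Let $\Sigma_k$ be the space of continuous functions on $[0,R_k]$ that are linear between the positions of the knots, and set
\[
U_E=\{(\sigma_i(\vp_i)-\sigma_j(\vp_j))|_E:\ \sigma_i\in\Sigma_i,\ \sigma_j\in\Sigma_j\}.
\]
The \emph{spline constraints} on $E$ are
\begin{equation}\label{con}
\D(\mu_1,\zeta)=0\qquad\text{for all }\zeta\in U_E .
\end{equation}
Both sides contribute the constants to $U_E$, so there are at most $s_i+s_j+3$ constraints. If $(u,v)$ is the minimizer in \eqref{defD} for $\zeta$, then $\D(\mu_1,\zeta)=p(\mu_1,\zeta-u+v)$. Each constraint is thus a weighted average of the jump, and its weight is obtained from one solve on $\om_i\cup\om_j$.

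For an arc $A=[x_l,x_r]$ on side $k$, put $I_A=(t_l,t_r)$ and
\begin{equation}\label{defb}
b(A)=\max_{l<q\le q'<r}\frac{m_q+\dots+m_{q'}}{(t_q-t_l)^{-1}+(t_r-t_{q'})^{-1}},\qquad
\omega(A)=\sup_{0\ne g\in H^1_0(I_A)}\frac{\D(g(\vp_k))}{\|g'\|^2}.
\end{equation}
Here functions in $H_0^1(I_A)$ are extended by zero, and $\|g'\|$ is the norm in $L^2(0,R_k)$. Both numbers are zero if $r=l+1$. Lemma \ref{mass} below gives $\omega(A)\le1+16b(A)$.

Given $\tau>0$, the \emph{greedy rule} for $b$ starts at $l_0=0$. It takes for $l_{\kappa+1}$ the largest $r\le n$ with $b([x_{l_\kappa},x_r])\le\tau$, and it stops on reaching $n$. The inner nodes $x_{l_\kappa}$ are the knots. The greedy rule for $\omega$ is defined in the same way.

\section{Condition Number Estimates}

\subsection{Main Results}

\begin{theorem}\label{main}
Use deluxe scaling and the constraints \eqref{con}, with any choice of knots. Then
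\begin{equation}\label{est}
\langle M\lambda,\lambda\rangle\le\langle F\lambda,\lambda\rangle\le C\beta\langle M\lambda,\lambda\rangle\qquad\text{for all }\lambda\in\Lambda,
\end{equation}
where
\[
\beta=1+\max_Ab(A)
\]
and $A$ runs over the arcs into which the knots divide the two sides of all edges. On any edge where the two meshes match, $b(A)$ may be replaced by $\omega(A)$.
\end{theorem}

\begin{proof}
Combine Lemmas \ref{glob} and \ref{loc} below with the case of equality in \eqref{deluxe}.
\end{proof}

We compare the number of knots with two spectral quantities. For a trace $\xi$ on side $k$ that vanishes at the endpoints of $E$, consider the least value of $a_k$ among extensions of $\xi$ in $V_k^0$, and the least value among extensions in $V_k$. Let $\nu_k(\tau)$ be the number of eigenvalues greater than $\tau$ of the first form relative to the second. This is a one-sided edge eigenvalue problem; cf.\ \cite{KC}.

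Next, let $\nu_E(\tau)$ be the least number of linear constraints on $\mu_E$, of any kind, under which
\begin{equation}\label{local}
\SE(\mu_E)\le\tau\big(\|w_i\|^2_{S_i'}+\|w_j\|_{S_j'}^2\big)
\end{equation}
holds for all pairs $(w_i,w_j)$ that agree at the endpoints of $E$. This is the local estimate enforced by adaptive FETI-DP \cite{MS,KRR,PD}, and eigenvectors attain the minimum. By \eqref{deluxe}, no other scaling satisfies the corresponding estimate with fewer constraints.

\begin{theorem}\label{count}
{\rm(a)} For every $\tau>0$, the greedy rule for $b$ gives arcs with $b(A)\le\tau$, and
\[
s_k\le(G_kR_k/\tau)^{1/2},\qquad s_k\le2\nu_k(\tau/C).
\]
{\rm(b)} Let $\tau\ge1$. Suppose that $\om_i$ and $\om_j$ have no edge on $\pa\om$, and that their meshes match those of all their neighbours. Then the greedy rule for $\omega$ on $E_{ij}$ gives arcs with $\omega(A)\le\tau$, and the number of constraints on this edge is at most $3+C\nu_E(\tau/C)$.
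\end{theorem}

Part (a) uses only the solutions of \eqref{phi} and \eqref{z}. Together with Lemma \ref{loc}, it also bounds the size of the adaptive coarse space, for all coefficients and meshes:
\[
\nu_E\big(C(1+\tau)\big)\le3+(G_iR_i/\tau)^{1/2}+(G_jR_j/\tau)^{1/2}.
\]
Part (b) says that little is lost by restricting attention to splines. It is not a statement about cost, since $\omega(A)$ is itself the largest eigenvalue of a small pencil.

\begin{corollary}\label{apriori}
In Theorem \ref{main} the following bounds hold.

{\rm(a)} Let $s\ge0$ be an integer, and apply the greedy rule for $b$ with $\tau=G_kR_k/(s+1)^2$ on each side. Then there are at most $2s+3$ constraints per edge, and
\[
\beta\lesssim1+\frac{\chi\,(H/h)^2}{(s+1)^2};\qquad\text{under \eqref{lowc},}\quad
\beta\lesssim1+\frac{\chi\,(H/h)(1+\log(H/h))}{(s+1)^2}.
\]

{\rm(b)} If the knots are placed so that the trace $\al_k$ is monotone along each arc of side $k$, then $\beta\lesssim(H/h)^2$.

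{\rm(c)} If each arc of side $k$ is a side of a polygon $P\subset\om_k$ that is formed by triangles and on which $\max\al\le K\min\al$, and if these polygons are uniformly shape regular, then $\beta\lesssim K(1+\log(H/h))^2$.
\end{corollary}

Parts (b) and (c) assume nothing about $\al$ elsewhere. For example, in a two-valued medium whose islands or channels meet one side of an edge in $d$ intervals, $2d$ knots on that side suffice for (b), at any contrast.

\begin{theorem}\label{old}
If \eqref{lowc} holds, the method of \cite{DMRX} satisfies \eqref{est} with $\beta=\chi(H/h)(1+\log(H/h))$.
\end{theorem}

\subsection{Reduction to One Edge}
The first lemma is the usual FETI-DP argument \cite{MT,TW}.

\begin{lemma}\label{glob}
The left inequality in \eqref{est} holds for all constraints and scalings. The right one holds if, for all $w\in\widetilde W$ and all $E$, the left side of \eqref{deluxe} is at most $C\beta(\|w_i\|^2_{S_i'}+\|w_j\|^2_{S_j'})$.
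\end{lemma}

\begin{proof}
For $\mu\in\Lambda$, the vector $B_D^T\mu$ has jump $\mu$ and lies in $\widetilde W$. Hence $F^{-1}\le M^{-1}$ by \eqref{Finv} and \eqref{Minv}.

For the other inequality, split $B_D^TBw$ in each subdomain into its parts on the edges. Their number is bounded, so the hypothesis gives $\|B_D^TBw\|^2_{S'}\lesssim\beta\|w\|^2_{S'}$. Minimizing over $w$ with $Bw=\mu$ yields $M^{-1}\le C\beta F^{-1}$.
\end{proof}

\begin{lemma}\label{edge}
For every jump $\mu_E=(\mu_1,\mu_2)$,
\[
\SE(\mu_E)\lesssim\D(\mu_1)+p(\mu_1-\mu_2).
\]
If $\om_i$ and $\om_j$ have no edge on $\pa\om$, then also $\D(\mu_1)\lesssim\SE(\mu_E)$.
\end{lemma}

\begin{proof}
Let $(\xi_1,\xi_2)$ be a pair of traces that vanish at the endpoints of $E$. By Lemma \ref{equiv} and \eqref{graph},
\begin{equation}\label{Sblock}
\|(\xi_1,\xi_2)\|^2_{S'_{i,E}}\lesssim\min\{\ha_i(u):u\in V_i^0,\ u|_E=\xi_1\}+p(\xi_1-\xi_2).
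\end{equation}
The same holds for $\om_j$, with $\xi_2$ extended instead of $\xi_1$. If the subdomain has no edge on $\pa\om$, all admissible extensions lie in $V_i^0$, so the two sides of \eqref{Sblock} are equivalent.

Every splitting $v_i-v_j=\mu_E$ has the form $v_i=(u,v+\mu_2)$, $v_j=(u-\mu_1,v)$, where $u$ and $v$ are traces of functions in $V_i^0$ and $V_j^0$. The corresponding bounds \eqref{Sblock} add up to the minimum over these extensions of
\[
\ha_i(u)+\ha_j(v)+p(\mu_1-u+v)+p(\mu_2-u+v).
\]
This expression is at least $\D(\mu_1)$. For the minimizer in \eqref{defD} with $\zeta=\mu_1$, it is at most $3\D(\mu_1)+2p(\mu_1-\mu_2)$.
\end{proof}

\subsection{Reduction to One Dimension}
In the next two lemmas we fix a side $k$ and omit it from the notation. We use the ground state identity
\begin{equation}\label{gs}
(z_1y_1-z_2y_2)^2=z_1z_2(y_1-y_2)^2+(z_1-z_2)(z_1y_1^2-z_2y_2^2),
\end{equation}
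which holds for all real numbers. Part (c) below is the key step. It says that the only obstacle to extending a trace by zero to the rest of the boundary is a function of the single variable $\vp$.

\begin{lemma}\label{coord}
{\rm(a)} $0<t_q-t_{q-1}\le1/c_q$ for $q=1,\dots,n$.

{\rm(b)} $\ha(g(\vp))\le\|g'\|^2$ for all $g\in H^1(0,R)$.

{\rm(c)} For every $y\in V$ there are $u\in V^0$ and $g\in H^1(0,R)$ such that
\[
y=u+g(\vp)\ \text{ on }\overline E,\qquad\ha(u)+\|g'\|^2\le\ha(y).
\]
\end{lemma}

\begin{proof}
We first set up the dual network. Its \emph{cells} are the triangles, together with one exterior cell attached to each boundary mesh edge. Let $e^-$ and $e^+$ be the cells to the left and right of $e$. Thus $e^+$ is exterior when $e\subset\pa\om_k$. For a function $\Psi$ on the cells, put
\[
\na_e^*\Psi=\Psi(e^+)-\Psi(e^-),\qquad\ha^*(\Psi)=\sum_ec_e^{-1}(\na_e^*\Psi)^2 .
\]
The increments of $v\in V$ around a triangle add up to zero. Therefore
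\begin{equation}\label{green}
\sum_e\na_e^*\Psi\,\na_ev=\sum_{e\subset\pa\om_k}\Psi(e^+)\,\na_ev .
\end{equation}

Suppose that $\ha(u,v)=0$ for all $v$ that vanish on $\pa\om_k$. Then the currents $c_e\na_eu$ balance at each interior node. Since $\om_k$ is simply connected, the cycles around the interior nodes generate all cycles of the dual network. Hence $u$ has a \emph{stream function} $\Psi$, unique up to a constant, with $\na_e^*\Psi=c_e\na_eu$ for all $e$. It satisfies $\ha^*(\Psi)=\ha(u)$, and the left side of \eqref{green} is then $\ha(u,v)$.

(a) Let $\eta$ be a stream function of $\vp$. By \eqref{phi} and \eqref{green},
\[
\sum_{e\subset\pa\om_k}\eta(e^+)\na_ev=\sum_{q=1}^n\na_{e_q}v\qquad\text{for all } v\in V.
\]
After adding a constant, $\eta$ is therefore $1$ on the exterior cells of $E$ and $0$ on the other exterior cells. Applying \eqref{green} with $v=\vp$ gives
\begin{equation}\label{eta}
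\ha^*(\eta,\Theta)=\sum_{e\subset\pa\om_k}\Theta(e^+)\na_e\vp\qquad\text{for every function }\Theta\text{ on the cells.}
\end{equation}
So $\eta$ is harmonic at each triangle. The dual network is connected, and the strong maximum principle gives $0<\eta<1$ on the triangles. Now (a) follows from
\[
\rho_q:=t_q-t_{q-1}=\big(1-\eta(e_q^-)\big)/c_q .
\]

(b) Let $J_e$ be the interval between the values of $\vp$ at the endpoints of $e$. Test \eqref{phi} with the nodal indicator function of $\{\vp>t\}$. This gives $\sum_{e:\,t\in J_e}c_e|J_e|=1$ for almost every $t\in(0,R)$. By the Cauchy--Schwarz inequality,
\[
\ha(g(\vp))\le\sum_ec_e|J_e|\int_{J_e}(g')^2dt=\|g'\|^2 .
\]

(c) Let $u\in V^0$ minimize
\[
\ha(u)+\sum_{q=1}^n\rho_q^{-1}\big(\na_{e_q}(y-u)\big)^2,
\]
and let $Q$ be the minimum. Let $g$ be the piecewise linear function with $g(t_q)=(y-u)(x_q)$. Then $y=u+g(\vp)$ on $\overline E$ and $Q=\ha(u)+\|g'\|^2$. It remains to show that $Q\le\ha(y)$.

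With $\psi_q=\rho_q^{-1}\na_{e_q}(y-u)$, the Euler--Lagrange equation reads
\begin{equation}\label{EL}
\ha(u,v)=\sum_{q=1}^n\psi_q\na_{e_q}v\qquad\text{for all } v\in V^0 .
\end{equation}
In particular $u$ has a stream function $\Psi$. Comparing \eqref{EL} with \eqref{green}, we see that $\Psi(e_q^+)-\psi_q$ does not depend on $q$. We normalize $\Psi$ so that $\Psi(e_q^+)=\psi_q$. By \eqref{gs}, the bounds $0\le\eta\le1$, and \eqref{eta},
\[
\ha^*(\eta\Psi)\le\ha^*(\Psi)+\ha^*(\eta,\eta\Psi^2)=\ha(u)+\sum_q\rho_q\psi_q^2=Q .
\]
Finally we use \eqref{EL} with $v=u$, and then \eqref{green} with $\eta\Psi$ and $y$:
\begin{align*}
Q&=\sum_q\psi_q\na_{e_q}u+\sum_q\psi_q\na_{e_q}(y-u)=\sum_q\psi_q\na_{e_q}y\\
&=\sum_e\na_e^*(\eta\Psi)\,\na_ey\le\ha^*(\eta\Psi)^{1/2}\,\ha(y)^{1/2}\le Q^{1/2}\,\ha(y)^{1/2}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{mass}
{\rm(a)} $\sum_qm_qu(x_q)^2\le\ha(u)$ for all $u\in V^0$.

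{\rm(b)} Let $A_1,\dots,A_d$ be nonoverlapping arcs, and let $g=\sum_\kappa g_\kappa$ with $g_\kappa\in H^1_0(I_{A_\kappa})$. Then
\[
\D(g(\vp))\le\sum_\kappa\big(1+16\,b(A_\kappa)\big)\|g_\kappa'\|^2 .
\]
\end{lemma}

\begin{proof}
(a) Let $\varepsilon>0$, and apply \eqref{gs} to the factors $z+\varepsilon$ and $u/(z+\varepsilon)$. With \eqref{z} we obtain
\[
\ha(u)\ge\ha\Big(z,\frac{u^2}{z+\varepsilon}\Big)=\sum_q\frac{m_qu(x_q)^2}{z(x_q)+\varepsilon}\ge\frac1{1+\varepsilon}\sum_qm_qu(x_q)^2 .
\]
Now let $\varepsilon\to0$.

(b) Put $y=g(\vp)$, which vanishes at $x_0$ and $x_n$. Since $zy$ and $zy^2$ lie in $V^0$, \eqref{gs} and \eqref{z} give
\[
\ha(zy)\le\ha(y)+\sum_qm_qz(x_q)y(x_q)^2 .
\]
Every $v\in V$ satisfies $v(x)^2\le\sum_q\theta_q(x)v(x_q)^2$ on $E$, by convexity. Hence
\[
p(y-zy)\le\sum_qp_q\big(1-z(x_q)\big)^2y(x_q)^2=\sum_qm_q\big(1-z(x_q)\big)y(x_q)^2 .
\]
In \eqref{defD} take $(u,v)=(zy,0)$ if $k=i$, and $(u,v)=(0,-zy)$ if $k=j$. With Lemma \ref{coord}(b), this gives
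\[
\D(y)\le\|g'\|^2+\sum_qm_qg(t_q)^2 .
\]

It remains to prove $\sum_qm_qg(t_q)^2\le16b(A)\|g'\|^2$ for a single arc $A=[x_l,x_r]$ and $g\in H_0^1(I_A)$. For $\ell\in\mathbb Z$, let $K_\ell$ be the set of indices with $|g(t_q)|\ge2^\ell$. If it is not empty, let $q$ and $q'$ be its first and last elements. The truncation $\min\{1,(2^{1-\ell}|g|-1)_+\}$ equals $1$ at $t_q$ and $t_{q'}$, and $0$ at $t_l$ and $t_r$. Its Dirichlet integral is therefore at least the denominator in the definition of $b(A)$. Thus
\[
\sum_{q\in K_\ell}m_q\le b(A)\,4^{1-\ell}\int_{\{2^{\ell-1}<|g|<2^\ell\}}(g')^2dt .
\]
Multiply by $4^{\ell+1}$ and sum over $\ell$.
\end{proof}

\begin{lemma}\label{orth}
Suppose that the two meshes match on $E$. For $g=\sum_\kappa g_\kappa$ as in Lemma \ref{mass}{\rm(b)},
\[
\D(g(\vp_k))\lesssim\sum_\kappa\big(\D(g_\kappa(\vp_k))+\|g_\kappa'\|^2\big).
\]
\end{lemma}

\begin{proof}
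By symmetry we may take $k=i$. The function $\al_{ij}$ is constant on each mesh edge of $E$. So on the common trace space, $p$ is equivalent to $\hat p(\xi)=\sum_{q=0}^np_q\xi(x_q)^2$. For $y\in V_i$ set
\[
L(y)=\min_{u\in V_i^0,\ v\in V_j^0}\big(\ha_i(y-u)+\ha_j(v)+\hat p(y-u+v)\big).
\]
Comparison with \eqref{defD} gives
\begin{equation}\label{LD}
L(y)\lesssim\D(y)+\ha_i(y),\qquad\D(y)\lesssim L(y)+\ha_i(y).
\end{equation}

In the variables $(y-u,-v)$, the expression minimized in $L$ is the energy of a resistor network. Some nodes are grounded, some carry the values of $y$, and the others are eliminated. Eliminating a node replaces a star by a complete graph with nonnegative conductances. Hence
\[
L(y)=\sum_{x,x'}\gamma_{xx'}\big(y(x)-y(x')\big)^2+\sum_x\gamma_xy(x)^2,\qquad\gamma_{xx'},\gamma_x\ge0 .
\]
At each node at most one of the functions $g_\kappa(\vp_i)$ is nonzero, so each square involves at most two of them. Thus $L(g(\vp_i))\le2\sum_\kappa L(g_\kappa(\vp_i))$. The claim follows from \eqref{LD} and Lemma \ref{coord}(b).
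\end{proof}

We can now prove the local estimate.

\begin{lemma}\label{loc}
Let $w_i,w_j$ agree at the endpoints of $E$, and let their jump satisfy \eqref{con}. Then
\[
\SE(\mu_E)\lesssim\beta_E\big(\|w_i\|^2_{S'_i}+\|w_j\|^2_{S'_j}\big),
\]
where $\beta_E=1+\max b(A)$, the maximum being taken over the arcs of both sides of $E$. If the meshes match on $E$, then $b$ may be replaced by $\omega$.
\end{lemma}

\begin{proof}
Let $y_k\in V_k$ be the function obtained from $w_k$ by the minimizing extension for $a_k'$. Let $\tilde y_j$ be the copy held by $\om_i$ on $E$, and $\tilde y_i$ the copy held by $\om_j$. Then $\mu_1=y_i-\tilde y_i$ and $\mu_2=\tilde y_j-y_j$. Put $J=(y_i-y_j)|_E$. Since $\mu_1-J=y_j-\tilde y_i$ and $\mu_2-J=\tilde y_j-y_i$, Lemma \ref{equiv} gives
\begin{equation}\label{en}
\mathcal E:=\ha_i(y_i)+\ha_j(y_j)+p(\mu_1-J)+p(\mu_2-J)\lesssim\|w_i\|^2_{S_i'}+\|w_j\|^2_{S_j'}.
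\end{equation}
In particular $p(\mu_1-\mu_2)\le2\mathcal E$. By Lemma \ref{edge}, it suffices to show that $\D(\mu_1)\lesssim\beta_E\mathcal E$.

Write $y_k=u_k+g_k(\vp_k)$ on $\overline E$, as in Lemma \ref{coord}(c). Let $\sigma_k\in\Sigma_k$ interpolate $g_k$ at $0$, at $R_k$ and at the positions of the knots. The difference $\tilde g_k=g_k-\sigma_k$ vanishes at these points, and $\|\tilde g_k'\|^2\le\|g_k'\|^2\le\ha_k(y_k)$. With $\zeta=(\sigma_i(\vp_i)-\sigma_j(\vp_j))|_E\in U_E$, we have on $E$
\[
\mu_1-\zeta=(\mu_1-J)+(u_i-u_j)+\tilde g_i(\vp_i)-\tilde g_j(\vp_j).
\]
The definition of $\D$ gives
\[
\D(\mu_1-J)\le p(\mu_1-J)\le\mathcal E,\qquad\D(u_i-u_j)\le\ha_i(u_i)+\ha_j(u_j)\le\mathcal E .
\]
By Lemma \ref{mass}(b), or by Lemma \ref{orth} in the version with $\omega$, we have $\D(\tilde g_k(\vp_k))\lesssim\beta_E\mathcal E$. Finally, \eqref{con} implies $\D(\mu_1)\le\D(\mu_1-\zeta)\lesssim\beta_E\mathcal E$.
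\end{proof}

\subsection{The Number of Constraints and the A Priori Bounds}
For $A=[x_l,x_r]$ let $m(A)=\sum_{l<q<r}m_q$. It follows from \eqref{defb} that
\begin{equation}\label{prod}
b(A)\le\tfrac14\,m(A)\,|I_A| .
\end{equation}

\begin{proof}[Proof of Theorem \ref{count}]
The bounds on $b(A)$ and $\omega(A)$ hold by construction. Suppose that the greedy rule places $s_k\ge1$ knots. By maximality, each arc $[x_{l_{\kappa-1}},x_{l_\kappa+1}]$ with $1\le\kappa\le s_k$ has $b>\tau$, or $\omega>\tau$ respectively. The arcs with odd $\kappa$ do not overlap. Call them $A_1,\dots,A_d$, where $d\ge s_k/2$.

(a) By \eqref{prod} and the Cauchy--Schwarz inequality,
\begin{equation}\label{strict}
s_k\sqrt\tau\le2d\sqrt\tau<\sum_\kappa\big(m(A_\kappa)|I_{A_\kappa}|\big)^{1/2}\le(G_kR_k)^{1/2}.
\end{equation}

For the second bound, take indices $q,q'$ that attain $b(A_\kappa)$. Let $g_\kappa\in H_0^1(I_{A_\kappa})$ equal $1$ on $[t_q,t_{q'}]$ and be linear on the two remaining parts of $I_{A_\kappa}$. These functions have disjoint supports, up to endpoints. So every nonzero $g$ in their span satisfies
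\[
\sum_qm_qg(t_q)^2>\tau\|g'\|^2\ge\tau\,\ha_k(g(\vp_k)).
\]
By Lemma \ref{mass}(a), the left side is at most $\ha_k(u)$ for every $u\in V_k^0$ with the same trace on $E$ as $g(\vp_k)$. These traces form a space of dimension $d$. The min-max principle and \eqref{graph} give $\nu_k(\tau/C)\ge d$.

(b) By symmetry let $k=i$. Choose $g_\kappa\in H^1_0(I_{A_\kappa})$ with $\D(g_\kappa(\vp_i))=1$ and $\|g_\kappa'\|^2<1/\tau\le1$. The Gram matrix of the functions $g_\kappa(\vp_i)$ with respect to $\D$ has trace $d$. By Lemma \ref{orth}, its eigenvalues are at most a constant $C_1$. Hence at least $d/(2C_1)$ of them are at least $1/2$. If $\gamma\ne0$ lies in the span of the corresponding eigenvectors and $g=\sum_\kappa\gamma_\kappa g_\kappa$, then
\[
\D(g(\vp_i))\ge\tfrac12|\gamma|^2>\tfrac\tau2\|g'\|^2 .
\]

Let $w_j=0$. Let $w_i$ consist of the trace of $g(\vp_i)$, with every copy equal to this trace. This is possible because the meshes match. The pair agrees at the endpoints of $E$, where it vanishes, and $\mu_1=\mu_2=g(\vp_i)|_E$. All penalty terms are zero, so $\|w_i\|^2_{S_i'}\lesssim\|g'\|^2$ by Lemma \ref{coord}(b). On the other hand, $\SE(\mu_E)\gtrsim\D(g(\vp_i))$ by Lemma \ref{edge}.

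Thus \eqref{local} with $\tau/C$ in place of $\tau$ fails for every nonzero $g$ in a space of dimension at least $d/(2C_1)$. Any set of fewer constraints is satisfied by the jump of some such $g$. Hence $s_i\le4C_1\nu_E(\tau/C)$, and the same holds for $s_j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{apriori}]
We use repeatedly that $|E|/h_{ij}\le H/h$ and $\al_{ij}\le2\al_k$.

(a) The strict inequality \eqref{strict} gives $s_k<s+1$. We have $G_k\le\sum_qp_q\lesssim\oa_kH/h$, and Lemma \ref{coord}(a) gives $R_k\lesssim(H/h)/\ua_k$. Under \eqref{lowc}, we apply \eqref{sob} and use $\ha_k(\vp_k)=R_k$ to obtain
\[
R_k^2\lesssim\big(1+\log(H/h)\big)R_k/\ua_k .
\]
Insert these bounds into $\beta\le1+\max G_kR_k/(s+1)^2$.

(b) The number $c_q$ is the value of $\al_k$ on $e_q$. Suppose that it is nonincreasing along $A=[x_l,x_r]$. For $l<q\le q'<r$,
\[
m_q+\dots+m_{q'}\lesssim c_q\,|E|/h_{ij},\qquad t_q-t_l\le(q-l)/c_q ,
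\]
the second bound by Lemma \ref{coord}(a). Hence $b(A)\lesssim(H/h)^2$. In the nondecreasing case, use $c_{q'+1}$ and $t_r-t_{q'}$ instead.

(c) Let $v$ minimize $\ha_k$ among the functions that equal $1$ at the inner nodes of $A$ and $0$ at all other nodes of $\pa\om_k$. Test $\ha_k(v,\cdot)$ with the basis function of a boundary node. By the maximum principle, the result is nonnegative at the inner nodes of $A$ and nonpositive at the others. Since $0\le z\le1$, it follows that $\ha_k(z,v)\le\ha_k(v)$. By \eqref{z} and the fact stated after \eqref{sob},
\[
m(A)=\ha_k(z,v)\le\ha_k(v)\lesssim\big(1+\log(H/h)\big)\max_P\al .
\]

Next let $\psi\in V_k$ satisfy $\ha_k(\psi,y)=y(x_r)-y(x_l)$ for all $y\in V_k$. The maximum principle gives
\[
|I_A|=\ha_k(\psi,\vp_k)=\psi(x_n)-\psi(x_0)\le\psi(x_r)-\psi(x_l)=\ha_k(\psi).
\]
Applying \eqref{sob} on $P$ gives $\ha_k(\psi)\lesssim(1+\log(H/h))/\min_P\al$. Now use \eqref{prod}.
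\end{proof}

\begin{proof}[Proof of Theorem \ref{old}]
We verify the hypothesis of Lemma \ref{glob}, with $J$ and $\mathcal E$ as in \eqref{en}. Put $\ua=\min(\ua_i,\ua_j)$. Then $\al_{ij}\ge\ua$, and
\[
\oa_i\Big(\frac{\oa_j}{\oa_i+\oa_j}\Big)^2\le\min(\oa_i,\oa_j)\le\chi\,\ua .
\]
In \eqref{Sblock}, take the extension that vanishes at all other nodes. This gives
\begin{align*}
\|D_{j,E}\mu_E\|^2_{S'_{i,E}}&\lesssim\chi\,\ua\,h_i^{-1}\|\mu_1\|^2_{L^2(E)}+p(\mu_1-\mu_2)\\
&\lesssim\chi\Big(\mathcal E+\frac Hh\,\ua\,\|J\|^2_{L^\infty(E)}\Big),
\end{align*}
where we used $\ua h_i^{-1}\|\mu_1-J\|^2_{L^2(E)}\lesssim p(\mu_1-J)$.

Let $x$ be an endpoint of $E$. The function $J-\mu_2$ equals $J(x)$ at $x$, and it is linear on a segment of length $\simeq h_{ij}$ starting at $x$. Hence $\ua J(x)^2\lesssim p(J-\mu_2)\le\mathcal E$. By \eqref{lowc} and \eqref{sob}, applied to $y_i$ and $y_j$, it follows that
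\[
\ua\|J\|^2_{L^\infty(E)}\lesssim\big(1+\log(H/h)\big)\mathcal E .
\]
The term for $\om_j$ is treated in the same way.
\end{proof}

\section{Examples}

We show that the dependence on $H/h$ and $s$ in the a priori bounds cannot be improved, apart from the logarithm in the second bound of Corollary \ref{apriori}(a). The examples apply to \emph{any} scaling and \emph{any} constraints, at most $s$ on each edge. They give lower bounds for the largest eigenvalue $\lambda_{\max}$ of $M^{-1}F$, which is the best constant on the right of \eqref{est}.

Let the subdomains be squares. Divide each into $n\times n$ square cells, with $n=H/h\ge6(s+1)$, and cut each cell along a diagonal. Let $\om_i$ and $\om_j$ have no edge on $\pa\om$ and share a vertical edge $E$. Put $K=3s+1$ and
\[
\ell=\lfloor(n-2)/(2K+1)\rfloor\simeq n/(s+1).
\]
In both subdomains, starting above the lowest row of cells, mark $2K+1$ consecutive horizontal strips of $\ell$ rows each. The $K$ strips with even number are called \emph{bands}. Let $\al=1$ in all other subdomains, and on the outermost ring of cells of $\om_i$ and $\om_j$. On the remaining cells, let $\al=n$ in the bands and $\al=\varepsilon$ elsewhere. Then $\chi=1$.

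Suppose that $y_i\in V_i$ and $y_j\in V_j$ vanish at the corners of their squares and have the same trace $\xi$ on $E$, with $\xi=\gamma_\kappa$ on the $\kappa$th band. Let $w^{(k)}$ be zero outside $\om_k$. In $\om_k$, let it consist of the trace of $y_k$, with all copies equal to this trace. We claim that if $w^{(i)},w^{(j)}\in\widetilde W$, then
\begin{equation}\label{low}
\lambda_{\max}\big(a_i(y_i)+a_j(y_j)\big)\gtrsim\ell\sum_\kappa\gamma_\kappa^2 .
\end{equation}

To see this, note that the two jumps on $E$ are $\pm\mu_E$, where $\mu_E=(\xi,\xi)$. In $\om_j$ the vector $B_D^TBw^{(i)}$ is supported on $E$, and the same is true of $B_D^TBw^{(j)}$ in $\om_i$. By \eqref{Finv}, \eqref{Minv}, \eqref{deluxe} and Lemma \ref{edge},
\[
\lambda_{\max}\big(\|w^{(i)}\|_{S'}^2+\|w^{(j)}\|_{S'}^2\big)\ge\|D_{i,E}\mu_E\|^2_{S'_{j,E}}+\|D_{j,E}\mu_E\|^2_{S'_{i,E}}\gtrsim\D(\xi).
\]
Also $\|w^{(k)}\|^2_{S'}\lesssim a_k(y_k)$, since the penalty terms vanish.

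Along a horizontal grid line in a band, $\sum_ec_e^{-1}\le3$ within each subdomain. If $x\in E$ is the end of such a line and $u\in V_k^0$, then $u(x)^2$ is at most three times the energy of $u$ on the line. Moreover $\al_{ij}=1$, so $p$ is equivalent to the sum of the squared nodal values on $E$. Summing over $\ell$ lines in each band gives $\D(\xi)\gtrsim\ell\sum_\kappa\gamma_\kappa^2$, which proves \eqref{low}.

\begin{example}
With $\varepsilon=1/n$ we have $\lambda_{\max}\gtrsim(H/h)^2/(s+1)^2$. With $\varepsilon=1$, condition \eqref{lowc} holds and $\lambda_{\max}\gtrsim(H/h)/(s+1)^2$.
\end{example}

Indeed, let $y_i$ and $y_j$ be the same continuous function of the height. It equals $\gamma_\kappa$ on the $\kappa$th band, is linear on the other strips, and vanishes outside the strips. The jumps of $w^{(i)}$ and $w^{(j)}$ live on the three vertical edges of $\om_i$ and $\om_j$. Membership in $\widetilde W$ therefore imposes at most $3s<K$ linear conditions, and these have a solution $\gamma\ne0$. Since $a_k(y_k)\lesssim(1+\varepsilon n)\ell^{-1}|\gamma|^2$, both claims follow from \eqref{low}.

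\begin{example}
With $s=0$ and $\varepsilon=1$, condition \eqref{lowc} holds and $\lambda_{\max}\gtrsim(H/h)(1+\log(H/h))$.
\end{example}

Here there is one band, and $\ell\simeq n$. Let $y_k$ be the nodal interpolant of
\[
\min\Big\{1,\ \frac{\log(1+r/h)}{\log(1+\ell)}\Big\},
\]
where $r$ is the distance to the nearest corner of $\om_k$ and $h$ is the side of a cell. Then $y_k=1$ on the band, and $a_k(y_k)\lesssim1/\log(1+\ell)$. The claim follows from \eqref{low}. Thus the bound of Theorem \ref{old} is sharp in $H/h$, and no other scaling improves it when only the corners are primal.

\end{document}
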